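\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\def\PP{\mathsf{P}}
\def\EE{\mathsf{E}}
\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\A{{\bf A}}
\def\Z{{\bf Z}}
\def\I{{\bf I}}
\def\D{{\cal D}}
\def\NN{\overline{\mathbb{N}}}

\begin{document}

\title{How far setwise continuity can fail along a sequence of actions\\ in uniformly absorbing Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}. Consider a uniformly absorbing Markov decision process with a given initial state and a compact action space. Zhang and Zheng proved that the weak and weak-strong topologies agree on its occupation measures if the transition kernel is setwise continuous in the action, and that weak continuity is not enough. For weakly continuous kernels, this note determines which failures of setwise continuity along a convergent sequence of actions are compatible with their conclusion. If the topologies agree, then at almost every state the transition laws form a \emph{thin} family: the largest mass that they give to a sparse random set of points is small on average. Conversely, every thin weakly convergent sequence of probability measures occurs, up to relabelling and a constant survival probability, at almost every non-initial state of a model in which the topologies agree. It follows that setwise continuity is necessary at almost every state driven by a countably valued noise whose law does not depend on the action. In an example where the $n$th action leads uniformly to $k_n$ successors of its own, with $k_n$ nondecreasing, the topologies can agree if and only if $k_n$ is at least of order $\ln n$.

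\section{Introduction}

This note concerns the continuity that is needed for the two usual topologies on the occupation measures of a Markov decision process (MDP) to be the same.

We work with Borel state and action spaces, an isolated cemetery and a given initial state. The model is absorbing if every strategy has a finite expected lifetime. It is uniformly absorbing, in the sense of \cite{FP}, if the expected lifetime remaining after stage $n$ tends to zero uniformly over the strategies. Occupation measures are studied in the weak topology (w-topology), which suits continuous costs, and in the finer weak-strong topology (ws-topology), which suits costs that are only measurable in the state. There are also two standard hypotheses, both including compactness of the action space, see \cite{Schal}. Condition (W) asks for weak continuity of the kernel in the state and the action, and Condition (S) asks for setwise continuity in the action.

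Under Condition (W), the occupation measures of a uniformly absorbing model form a w-compact set, see \cite{DP2,PZ}. Under Condition (S), Dufour and Prieto-Rumeau \cite{DP1} showed that for an absorbing model this set is ws-compact exactly when the absorption is uniform. Building on \cite{DP1,DP2}, Zhang and Zheng \cite{ZZ} proved that the w- and ws-topologies coincide on it for uniformly absorbing models satisfying Condition (S). This parallels a theorem of Nowak \cite{Nowak} on strategic measures. Zhang and Zheng also gave a model satisfying Condition (W) in which the topologies differ: there, the first action moves an atom of the transition law. One sufficient condition and one counterexample leave open how discontinuous the kernel may be. We give a necessary condition at individual states, and a construction that matches it for every convergent sequence of transition laws.

First, we prove the necessary condition. Keep each point of a finite set independently with probability $\delta$, and then choose the action that makes the kept points most likely. We call the transition laws at a state thin if the expectation of the resulting probability tends to zero with $\delta$, uniformly over the finite sets. Theorem \ref{Tnec} shows that, in a uniformly absorbing model satisfying Condition (W), the topologies can agree only if almost every state has thin transition laws. At almost every state with discrete noise, this forces setwise continuity (Corollary \ref{Cnoise}), so the hypothesis of \cite{ZZ} cannot be weakened there. It also implies that, at almost every state, $n$ laws that are $\varepsilon$-separated in total variation cannot all be supported by $o(\ln n)$ points (Corollary \ref{Centropy}).

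The second and main contribution is that nothing more can be required along a sequence of actions. Let $q_n\to q_\infty$ weakly. Consider the models satisfying Condition (W), with a constant survival probability, in which almost every non-initial state has a relabelled copy of $\{q_n\}$ as its transition laws. Theorem \ref{Tmain} gives three cases.
\begin{itemize}
\item If $q_n\to q_\infty$ setwise, the topologies agree in all these models.
\item If $\{q_n\}$ is not thin, they agree in none.
\item For every other sequence, they agree in some of the models and differ in others.
\end{itemize}
In particular, there is no restriction at all on a weakly convergent sequence of atomless laws, and the logarithmic bound above is attained (Example \ref{Elog}). By contrast, Nowak's theorem admits no such extension under Condition (W), see Proposition \ref{Pnowak}. Theorem \ref{Tmain} is about sequences of actions: for general compact action spaces, thinness is necessary but not sufficient (Example \ref{Elarge}).

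The closest results outside MDP theory concern almost everywhere convergence of convolutions. Lebesgue's differentiation theorem shows that kernels can satisfy a maximal inequality without converging setwise at any point. For convolutions on the circle with discrete probability measures that tend to $\delta_0$ and have no atom at $0$, the maximal inequality always fails. This is a theorem of Karagulyan \cite{Kar}, following Bourgain \cite{Bou} and Kostyukovsky and Olevskii \cite{KO}; see \cite{PR} for singular continuous measures. Our kernels need not be translation invariant, and the answer is different. Testing a maximal inequality on a randomized function is a classical idea, see \cite{Bou,Stein}. The quantity defining thinness is the expected supremum of a selector process in the sense of Talagrand, and Corollary \ref{Centropy} uses the theorem of Park and Pham \cite{PP} on such processes. The random labelling of a tree of partitions in our construction resembles Owen's nested scrambling \cite{Owen}; the new point is the choice of the tree in Lemma \ref{Ltree}.

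Section \ref{Smodel} fixes the notation and lists the known results that we use. Section \ref{Smain} contains the statements, their proofs and three examples. Section \ref{Sconc} concludes.

\section{Model description and definitions}\label{Smodel}

An MDP model $\{\X,\A,p\}$ consists of Borel spaces $\X$ and $\A$ and a Borel stochastic kernel $p(dy|x,a)$ on $\X$. Throughout, $\X=\Y\cup\{\Delta\}$, where $\Delta$ is an isolated point and $p(\{\Delta\}|\Delta,a)\equiv1$. An initial state $x_0\in\Y$ is fixed.

A strategy $\pi=\{\pi_n\}_{n\ge1}$ is a sequence of Borel stochastic kernels, where $\pi_{n+1}$ gives the law of the action $A_{n+1}$ given the history $(X_0,A_1,\dots,X_n)$. The next state is then drawn from $p(\cdot|X_n,A_{n+1})$. We write $\PP^\pi$ for the resulting strategic measure, $\EE^\pi$ for its expectation, and ${\cal P}$ for the set of all strategic measures. Let $\tau$ be the hitting time of $\Delta$.

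\begin{definition}
The model is absorbing if $\EE^\pi[\tau]<\infty$ for all $\pi$. It is uniformly absorbing if, in addition, $\sup_\pi\sum_{t\ge n}\PP^\pi(\tau>t)\to0$ as $n\to\infty$. The occupation measure of $\pi$ is the measure on $\Y\times\A$ given by
\[
\eta^\pi(dx\times da):=\sum_{t\ge0}\PP^\pi(X_t\in dx,\ A_{t+1}\in da).
\]
The set of all occupation measures is denoted by $\D$, and the marginal of $\eta\in\D$ on $\Y$ by $\eta|_\Y$.
\end{definition}

A subset of $\Y$ is \emph{negligible} if it lies in a Borel set $N$ with $\eta|_\Y(N)=0$ for all $\eta\in\D$. ``Almost every state'' means every state of $\Y$ outside a negligible set. We say that $p$ is \emph{setwise continuous at $x$} if $a\mapsto\int_\X g(y)p(dy|x,a)$ is continuous for every bounded Borel function $g$.

\medskip
\par\noindent\textbf{Condition (W)} \textit{$\A$ is compact, and $(x,a)\mapsto p(\cdot|x,a)$ is weakly continuous.}

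\medskip
\par\noindent\textbf{Condition (S)} \textit{$\A$ is compact, and $p$ is setwise continuous at every state.}
\medskip

Let ${\cal M}(\Omega)$ be the set of finite measures on a Borel space $\Omega$. Its w-topology, which is metrizable, is generated by the integrals of bounded continuous functions. Its s-topology is generated by those of bounded Borel functions. The ws-topology on ${\cal M}(\Omega\times\A)$ is generated by the integrals of bounded Carath\'eodory functions, that is, bounded Borel functions continuous in the action. On ${\cal P}$, the ws$^\infty$-topology is generated by the integrals of bounded Borel functions of finite histories that are continuous in the actions.

We say that $\lambda\in{\cal M}(\Omega)$ \emph{controls} a set ${\cal K}\subseteq{\cal M}(\Omega)$ if for every $\varepsilon>0$ there is $K_\varepsilon<\infty$ such that
\begin{equation}\label{control}
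\mu(B)\le\varepsilon+K_\varepsilon\lambda(B)\qquad\forall~\mu\in{\cal K},~B\in{\cal B}(\Omega).
\end{equation}

For a finite set $F$ and $\delta\in(0,1)$, let $F_\delta$ be the random subset that contains each point of $F$ independently with probability $\delta$. The symbols $\mathbb{P}$ and $\mathbb{E}$ refer to auxiliary randomness of this kind.

\begin{definition}
For a nonempty family $Q$ of measures of mass at most one on a Borel space $\Omega$, put
\[
\sigma_Q(\delta):=\sup_{F\subseteq\Omega\ \rm finite}\ \mathbb{E}\Big[\sup_{q\in Q}q(F_\delta)\Big].
\]
The family $Q$ is thin if $\sigma_Q(\delta)\to0$ as $\delta\downarrow0$.
\end{definition}

Thinness depends only on the atoms of the measures. It is unaffected by Borel injections and by a common positive factor. For $x\in\Y$, let $Q_x$ be the family of the restrictions to $\Y$ of $p(\cdot|x,a)$, $a\in\A$.

Next, we describe the models with prescribed transition laws. Let $\NN=\{1,2,\dots\}\cup\{\infty\}$ be the one-point compactification of the positive integers, and fix $\beta\in(0,1)$.

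\begin{definition}\label{Dtype}
Let $q_n$, $n\in\NN$, be probability measures on a compact metric space $\Z$, with $q_n\to q_\infty$ weakly. A model is of type $\{q_n\}$ if the following hold.
\begin{itemize}
\item[(i)] $\A=\NN$, the space $\Y$ is compact, $x_0$ is isolated, and Condition (W) is satisfied.
\item[(ii)] $p(\Y\setminus\{x_0\}|x,a)=\beta$ and $p(\{\Delta\}|x,a)=1-\beta$ for all $x\in\Y$, $a\in\A$, and $p(\cdot|x_0,a)$ does not depend on $a$.
\item[(iii)] For almost every state $x\ne x_0$, there is a Borel injection $\iota_x:\Z\to\Y$ such that $p(B|x,n)=\beta q_n(\iota_x^{-1}(B))$ for all $n\in\NN$ and $B\in{\cal B}(\Y)$.
\end{itemize}
\end{definition}

Such a model is uniformly absorbing, because $\PP^\pi(\tau>t)=\beta^t$. The state $x_0$ only produces an initial distribution, and $\Y\setminus\{x_0\}$ is not negligible. Compactness of $\Z$ is no restriction, since every Borel space embeds in the Hilbert cube.

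Finally, we list the known results to be used.
\begin{itemize}
\item[(K1)] Under Condition (S), the w- and ws$^\infty$-topologies agree on ${\cal P}$ \cite{Nowak}. If the model is also uniformly absorbing, the w- and ws-topologies agree on $\D$ \cite[Theorem 3.1]{ZZ}.
\item[(K2)] Under Condition (W), ${\cal P}$ is w-compact \cite{Schal}. If the model is also uniformly absorbing, $\D$ is w-compact \cite{DP2,PZ}.
\item[(K3)] A nonempty relatively s-compact subset of ${\cal M}(\Omega)$ is controlled by a countable convex combination of its members \cite[Theorem 4.7.25]{Bog}.
\item[(K4)] If $f(x,a)$ is a bounded Borel function on a product of Borel spaces, then $\sup_af(x,a)$ is universally measurable, and for each $\varepsilon>0$ it is attained within $\varepsilon$ by a universally measurable selector \cite[Propositions 7.47 and 7.50]{BS}. Given a finite measure on the first space, the selector agrees almost everywhere with a Borel one.
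\item[(K5)] There is a universal constant $L$ with the following property \cite[Theorem 1.2]{PP}. Let $R$ be a finite set of finite measures, not all zero, on a finite set $F$, and let $\delta\in(0,1)$. Then there is a family ${\cal G}$ of subsets of $F$, with $\sum_{G\in{\cal G}}\delta^{|G|}\le\frac12$, such that every $S\subseteq F$ satisfying $\max_{q\in R}q(S)\ge L\,\mathbb{E}[\max_{q\in R}q(F_\delta)]$ contains a member of ${\cal G}$.
\end{itemize}

\section{Main results}\label{Smain}

\subsection{Statements}

We begin with two routine observations.

\begin{lemma}\label{Lbasic}
Let $\A$ be compact.
\begin{itemize}
\item[(a)] If the marginals on $\Omega$ of the members of ${\cal K}\subseteq{\cal M}(\Omega\times\A)$ are controlled by some $\lambda$, then the w- and ws-topologies agree on ${\cal K}$.
\item[(b)] The assertions in (K1) remain true if $p$ is setwise continuous only at almost every state.
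\end{itemize}
\end{lemma}

\par\noindent\textit{Proof.} (a) Let $g$ be a Carath\'eodory function with $|g|\le1$, and let $\varepsilon>0$. The map $x\mapsto g(x,\cdot)$ into the separable space $C(\A)$ is Borel. By Lusin's theorem, there is a compact $C\subseteq\Omega$ such that $K_\varepsilon\lambda(\Omega\setminus C)\le\varepsilon$ and $g$ is continuous on $C\times\A$. Extend this restriction to a continuous $g'$ with $|g'|\le1$. By (\ref{control}), $|\int(g-g')d\eta|\le4\varepsilon$ for all $\eta\in{\cal K}$. Thus $\eta\mapsto\int g\,d\eta$ is a uniform limit on ${\cal K}$ of w-continuous functions.

(b) Let $N$ be a negligible Borel set containing the exceptional states, and redefine $p(\cdot|x,a):=\delta_\Delta$ for $x\in N$. The new model satisfies Condition (S). Since $N$ is almost surely never visited, the strategic measures are unchanged. $\hfill\Box$

\begin{theorem}\label{Tnec}
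Suppose that the model is absorbing and $\D$ is relatively ws-compact in ${\cal M}(\Y\times\A)$. Then $Q_x$ is thin for almost every state $x$. In particular, this conclusion holds if the model is uniformly absorbing, satisfies Condition (W), and the w- and ws-topologies agree on $\D$.
\end{theorem}

\par\noindent\textit{Proof.} The second assertion follows from the first and (K2). For the first, the set $\{\eta|_\Y:\eta\in\D\}$ is relatively s-compact. By (K3), it is controlled by a countable convex combination $\lambda$ of its members. For $B\in{\cal B}(\Y)$, put
\[
M_B(x):=\sup_{a\in\A}p(B|x,a).
\]

Fix a strategy $\pi$ and $t\ge0$, and let $\mu$ be the restriction to $\Y$ of the law of $X_t$ under $\pi$. For a Borel map $\varphi:\X\to\A$, let $\pi'$ follow $\pi$ for the first $t$ actions and use $\varphi$ afterwards. Then
\[
\int_\Y p(B|x,\varphi(x))\mu(dx)=\PP^{\pi'}(X_{t+1}\in B)\le\eta^{\pi'}|_\Y(B)\le\varepsilon+K_\varepsilon\lambda(B).
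\]
By (K4), it follows that
\begin{equation}\label{maxnec}
\int_\Y M_B\,d\mu\le\varepsilon+K_\varepsilon\lambda(B)\qquad\forall~B\in{\cal B}(\Y),~\varepsilon>0.
\end{equation}

Take a refining sequence of finite Borel partitions of $\Y$ that separates points. Let $B_{k,\delta}$ be the union of the cells of the $k$th partition that remain when each cell is kept independently with probability $\delta$. Define the universally measurable functions
\begin{equation}\label{hdef}
h_\delta(x):=\liminf_{k\to\infty}\mathbb{E}[M_{B_{k,\delta}}(x)],\qquad h(x):=\lim_{\delta\downarrow0}h_\delta(x).
\end{equation}
The last limit exists because $h_\delta$ is nondecreasing in $\delta$. Since $\mathbb{E}[\lambda(B_{k,\delta})]=\delta\lambda(\Y)$, inequality (\ref{maxnec}) and Fatou's lemma give $\int h_\delta\,d\mu\le\varepsilon+K_\varepsilon\delta\lambda(\Y)$. Letting $\delta\downarrow0$ and then $\varepsilon\downarrow0$, we get $\int h\,d\mu=0$.

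As $\pi$ and $t$ were arbitrary, $\int h\,d\lambda=0$. Hence $\{h>0\}$ lies in a $\lambda$-null Borel set, which is negligible by (\ref{control}).

Finally, let $F\subseteq\Y$ be finite. For large $k$, its points lie in different cells, so that $F\cap B_{k,\delta}$ has the law of $F_\delta$. Therefore $\sigma_{Q_x}(\delta)\le h_\delta(x)$, and $Q_x$ is thin whenever $h(x)=0$. $\hfill\Box$
\medskip

Say that a state $x$ has \emph{discrete noise} if for every $\varepsilon>0$ there is $k$ such that each $p(\cdot|x,a)$ gives mass at least $1-\varepsilon$ to some set of at most $k$ points. The set may depend on $a$. This holds if the next state has the form $\Phi(x,a,\xi)$, where $\xi$ takes countably many values and its law does not depend on $a$.

\begin{corollary}\label{Cnoise}
Suppose that the model is uniformly absorbing and satisfies Condition (W). If the w- and ws-topologies agree on $\D$, then $p$ is setwise continuous at almost every state with discrete noise. In particular, if $p(\cdot|x_0,a)$ does not depend on $a$ and all other states have discrete noise, then the topologies agree if and only if $p$ is setwise continuous at almost every state.
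\end{corollary}

\par\noindent\textit{Proof.} By Theorem \ref{Tnec} and Lemma \ref{Lbasic}(b), it suffices to prove setwise continuity at a state $x$ with discrete noise and thin $Q_x$. For $\theta>0$, the set
\[
F(\theta):=\{y\in\Y:\ \sup_ap(\{y\}|x,a)>\theta\}
\]
is finite. Indeed, otherwise $\sigma_{Q_x}(\delta)\ge\theta(1-(1-\delta)^m)$ for all $m$ and $\delta$, contradicting thinness.

Given $\varepsilon$, take $k$ as in the definition of discrete noise and put $\theta=\varepsilon/k$. Then $p(\Y\setminus F(\theta)|x,a)\le\varepsilon+k\theta=2\varepsilon$ for all $a$. A Borel function $g$ with $|g|\le1$ agrees on $F(\theta)\cup\{\Delta\}$ with a continuous $g'$ such that $|g'|\le1$. Their integrals against $p(\cdot|x,a)$ differ by at most $4\varepsilon$, uniformly in $a$, and the integral of $g'$ is continuous in $a$ by Condition (W). Hence so is the integral of $g$. $\hfill\Box$

\begin{corollary}\label{Centropy}
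Under the hypotheses of Theorem \ref{Tnec}, for almost every state $x$ and every $\varepsilon>0$, there is $C<\infty$ with the following property. For every $k\ge1$, a set $R\subseteq Q_x$ of measures that are each supported by at most $k$ points, and are at mutual distance at least $\varepsilon$ in the total variation norm, has at most $C^k$ members.
\end{corollary}

\par\noindent\textit{Proof.} Let $Q_x$ be thin, and choose $\delta$ with $L\sigma_{Q_x}(\delta)\le\varepsilon/4$. We may assume $2\le|R|<\infty$. Let $S_q$ be the support of $q\in R$, let $F=\bigcup_qS_q$, and take ${\cal G}$ from (K5).

For $T\subseteq F$, put $R_T=\{q\in R:T\subseteq S_q\}$, and choose $T$ maximizing $\delta^{-|T|}|R_T|$. Then $|T|\le k$ and $|R|\le\delta^{-k}|R_T|$. Moreover, $|R_{T\cup G}|\le\delta^{|G|}|R_T|$ for every $G$ disjoint from $T$.

If $q\in R_T$ and $q(S_q\setminus T)\ge\varepsilon/4$, then $S_q\setminus T$ contains some $G\in{\cal G}$, so that $q\in R_{T\cup G}$. Summing over ${\cal G}$, we see that this happens for at most half of the members of $R_T$. The restrictions to $T$ of the other members are $\varepsilon/2$-separated in the unit ball of $\ell^1(T)$. By comparison of volumes, there are at most $(1+4/\varepsilon)^k$ of them. Thus $|R|\le2\delta^{-k}(1+4/\varepsilon)^k$. $\hfill\Box$
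\medskip

We now prepare the converse. Let $\Z$ and $q_n\to q_\infty$ be as in Definition \ref{Dtype}. Let ${\cal A}$ be the algebra of Borel subsets of $\Z$ with $q_\infty$-null boundary. Then $q_n(c)\to q_\infty(c)$ for all $c\in{\cal A}$. Since ${\cal A}$ contains arbitrarily small balls about every point, each of its members has finite partitions into members of arbitrarily small diameter.

We also use the following fact. If $q\in{\cal M}(\Z)$ and $\theta>0$, then every Borel set $c$ of small enough diameter satisfies
\begin{equation}\label{cover}
q(c\setminus\{z\})<\theta\quad\mbox{for some }z\in\Z.
\end{equation}
To see this, choose about each $z$ an open ball $O_z$ with $q(O_z\setminus\{z\})<\theta$, and take a Lebesgue number of this cover.

By a \emph{tree of cells} we mean a rooted tree whose nodes carry nonempty sets from ${\cal A}$, such that:
\begin{itemize}
\item the root carries $\Z$;
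\item each node has finitely many children, at least one, whose sets partition its set;
\item for every $\rho>0$, only finitely many nodes carry a set of diameter greater than $\rho$.
\end{itemize}
We use the same letter for a node and its set, although an only child is a different node from its parent. The nodes containing a point $z$ form an infinite path, called the \emph{branch} of $z$. Different points have different branches.

The next lemma provides a tree on which $q_n$ is almost dominated by $2q_\infty$ until just before a prescribed scale $\rho_n$, however small. Thinness is not needed for it.

\begin{lemma}\label{Ltree}
For any positive numbers $\rho_1,\rho_2,\dots$, there are a tree of cells and numbers $e_n\to0$ with the following property. Let $W_n$ consist of the root and the nodes of diameter greater than $\rho_n$, and let $w_n(z)$ be the last node of $W_n$ on the branch of $z$. Then, for every finite $n$ and every set $V$ of nodes,
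\begin{equation}\label{transfer}
q_n(\{z:\ w_n(z)\in V\})\le2q_\infty\Big(\bigcup_{c\in V}c\Big)+e_n.
\end{equation}
\end{lemma}

\par\noindent\textit{Proof.} Call $z\in c$ \emph{dominant} in $c$ if $q_\infty(\{z\})>q_\infty(c)/2$. A set has at most one dominant point, and that point is dominant in every Borel subset containing it.

We split one node at a time, in the order in which the nodes are created. Put $N_{-1}=0$, and let $c_j$ be the node split at step $j\ge0$, so that $c_0$ is the root. Step $j$ consists of three choices.
\begin{itemize}
\item[1.] If $c_j$ has a dominant point, choose a set $m_j\in{\cal A}$, $m_j\subseteq c_j$, of diameter at most $2^{-j}$ that contains this point. It is the \emph{main child} of $c_j$. Otherwise, put $m_j=\emptyset$; there is then no main child. Let $r_j=c_j\setminus m_j$.
\item[2.] Let ${\cal C}_j$ consist of the main child, if any, and all nodes other than $c_j$ that were created earlier and have not yet been split. Together with $r_j$, these sets partition $\Z$. Choose $N_j>N_{j-1}$ such that
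\begin{equation}\label{close}
|q_n(r_j)-q_\infty(r_j)|+\sum_{d\in{\cal C}_j}|q_n(d)-q_\infty(d)|\le2^{-j}\qquad\forall~n>N_j.
\end{equation}
\item[3.] If $r_j\neq\emptyset$, partition it into finitely many nonempty members of ${\cal A}$ of diameter at most $\min\{2^{-j},\rho_1,\dots,\rho_{N_j}\}$. These are the other children of $c_j$.
\end{itemize}
Every node is eventually split, and the result is a tree of cells.

We claim that $q_\infty(r_j)\to0$. Given $\theta>0$, for all large $j$ there is, by (\ref{cover}), a point $z$ with $q_\infty(c_j\setminus\{z\})<\theta$. If $q_\infty(c_j)\ge2\theta$, then $z$ is dominant in $c_j$ and $q_\infty(r_j)<\theta$. Otherwise $q_\infty(r_j)<2\theta$. This proves the claim. Put $e_n=1$ for $n\le N_0$, and
\[
e_n:=2^{-j}+q_\infty(r_j)\quad\mbox{for }N_j<n\le N_{j+1},~j\ge0.
\]

It remains to prove (\ref{transfer}) for $N_j<n\le N_{j+1}$. Let $G=\bigcup_{c\in V}c$. Suppose that $d\in{\cal C}_j$ contains a point $z$ with $w:=w_n(z)\in V$. We show that
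\begin{equation}\label{half}
q_\infty(d)\le2q_\infty(d\cap G).
\end{equation}
If $w$ is $d$ or an ancestor of $d$, then $d\subseteq G$, and (\ref{half}) is clear. Otherwise, $w$ is a proper descendant of $d$, and its diameter exceeds $\rho_n$. All proper descendants of $d$ are created at steps $j'\ge j+1$. As $n\le N_{j'}$, those which are not main children have diameter at most $\rho_n$. So the path from $d$ to $w$ passes to the main child at each step. Consequently $d$ has a dominant point, and this point belongs to $w\subseteq G$. This gives (\ref{half}).

The set on the left of (\ref{transfer}) is covered by $r_j$ and the nodes $d$ just considered. Now (\ref{close}) and (\ref{half}) bound its $q_n$-measure by $2^{-j}+q_\infty(r_j)+2q_\infty(G)$. $\hfill\Box$
\medskip

Let $\I=[0,1]^{\mathbb N}$ be the Hilbert cube, and let $\ell$ be the product Lebesgue measure on it.

\begin{lemma}\label{Lmax}
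Suppose that $Q=\{q_n:n\in\NN\}$ is thin. Then there is a Borel map $U:\I\times\Z\to\I$ such that the following hold.
\begin{itemize}
\item[(a)] $U(u,\cdot)$ is injective for $\ell$-almost all $u$.
\item[(b)] For each $g\in C(\I)$, the function $(u,n)\mapsto\int_\Z g(U(u,z))q_n(dz)$ is continuous on $\I\times\NN$.
\item[(c)] The function $M^\ast_B(u):=\sup_{n\in\NN}q_n(\{z:U(u,z)\in B\})$, $B\in{\cal B}(\I)$, satisfies
\[
\lim_{s\downarrow0}\ \sup_{B:\ \ell(B)\le s}\ \int_\I M^\ast_B\,d\ell=0.
\]
\end{itemize}
\end{lemma}

\par\noindent\textit{Proof.} List without repetition the points $z_1,z_2,\dots$ that are atoms of some member of $Q$. The list may be finite or empty. Write $q_n=q_n^{a}+q_n^{c}$ for the decomposition into atomic and atomless parts. For each finite $n$, choose $I_n$ such that
\begin{equation}\label{tail}
\sum_{i>I_n}q_n(\{z_i\})\le\frac1n.
\end{equation}
Using (\ref{cover}) for $q_n^c$, choose $\rho_n>0$ so that every Borel set of diameter at most $\rho_n$ has $q_n^c$-measure at most $4^{-n}$ and contains at most one of the points $z_i$, $i\le I_n$. Take the tree given by Lemma \ref{Ltree}.

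Fix a bijection between the non-root nodes and the coordinates of $\I$. For $u\in\I$, call the coordinate $u_c$ the \emph{label} of the node $c$. If the branch of $z$ consists of the root followed by $c^1(z),c^2(z),\dots$, put
\[
U(u,z):=(u_{c^1(z)},u_{c^2(z)},\dots).
\]
This map is Borel. For a node $c$ of depth $k$, let $u[c]\in[0,1]^k$ be the vector of labels along the path from the root to $c$.

(a) For $\ell$-almost all $u$, the labels are pairwise distinct. Then $U(u,z)$ determines the branch of $z$, and hence $z$.

(b) If $g$ depends only on the first $k$ coordinates, the integral equals $\sum_cg(u[c])q_n(c)$, where $c$ runs over the finitely many nodes of depth $k$. This is continuous in $(u,n)$ because $c\in{\cal A}$. Such functions $g$ are uniformly dense in $C(\I)$.

(c) Regard $u$ as random with law $\ell$. Let $\delta\in(0,1)$ and $\ell(B)\le\delta^2$. Put
\[
\xi_z:=\mathbb{I}\{U(u,z)\in B\},\qquad f_c:=\ell(\{v\in\I:\ (u[c],v)\in B\}),
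\]
where $(u[c],v)$ denotes concatenation. Note that $\mathbb{E}[\xi_z]=\ell(B)$. Suppose that a set $T$ of nodes contains the root and all ancestors of its members, and that the branch of $z$ has a last node $c$ in $T$. The later labels on this branch are independent of those in $T$, so that
\begin{equation}\label{cond}
\mathbb{E}[\xi_z\,|\,\mbox{labels in }T]=f_c.
\end{equation}

\emph{Step 1: nodes at which $B$ has become likely.} Let $V$ be the random set of nodes $c$ such that $f_{c'}>\delta$ for $c'=c$ or for some ancestor $c'$ of $c$. Let $G=\bigcup_{c\in V}c$. Along any fixed branch, $f_c$ is a nonnegative martingale with mean $\ell(B)$. Doob's inequality gives $\mathbb{P}(z\in G)\le\delta$ for every $z$. By Fubini's theorem and (\ref{transfer}), the sets $G_n:=\{z:w_n(z)\in V\}$ satisfy
\begin{equation}\label{step1}
q_n(G_n)\le2q_\infty(G)+e_n\quad\forall~n<\infty,\qquad\mbox{where}\quad\mathbb{E}[q_\infty(G)]\le\delta.
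\end{equation}

\emph{Step 2: the atomless part.} For finite $n$, put
\[
R_n:=\int_\Z(\xi_z-f_{w_n(z)})\,q_n^c(dz).
\]
The finitely many nodes $d\notin W_n$ whose parent is in $W_n$ partition $\Z$, and each has $q_n^c(d)\le4^{-n}$. Split $R_n$ into the integrals over these nodes. Given the labels in $W_n$, these integrals depend on the labels of disjoint subtrees, and so are independent. They are centred by (\ref{cond}), and bounded in absolute value by $q_n^c(d)$. Hence $\mathbb{E}[R_n^2]\le\sum_dq_n^c(d)^2\le4^{-n}$. Since $f_{w_n(z)}\le\delta$ outside $G_n$, we obtain
\begin{equation}\label{step2}
\int_\Z\xi_z\,q_n^c(dz)\le\delta+q_n^c(G_n)+|R_n|,\qquad\mathbb{E}|R_n|\le2^{-n}.
\end{equation}

\emph{Step 3: the atoms.} Let $T_0$ consist of the root, and let $T_i$ be the union of the branches of $z_1,\dots,z_i$. Let $v_i$ be the last node of $T_{i-1}$ on the branch of $z_i$, and put
\[
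\zeta_i:=\xi_{z_i}\,\mathbb{I}\{f_{v_i}\le\delta\}.
\]
The variables $f_{v_i}$ and $\zeta_1,\dots,\zeta_{i-1}$ are determined by the labels in $T_{i-1}$. By (\ref{cond}),
\[
\mathbb{P}(\zeta_i=1\,|\,\zeta_1,\dots,\zeta_{i-1})\le\delta.
\]
Therefore, replacing $\zeta_m,\zeta_{m-1},\dots,\zeta_1$ in turn by independent Bernoulli variables of mean $\delta$ cannot decrease the expectation of a nondecreasing function of $(\zeta_1,\dots,\zeta_m)$. By monotone convergence in $m$,
\begin{equation}\label{step3a}
\mathbb{E}[S]\le\sigma_Q(\delta),\qquad\mbox{where}\quad S:=\sup_{n\in\NN}\sum_iq_n(\{z_i\})\zeta_i.
\end{equation}

Let $i\le I_n$. The node $v_i$ is either the root or contains two of the points $z_1,\dots,z_i$. In both cases $v_i\in W_n$, so $v_i$ is $w_n(z_i)$ or one of its ancestors. Thus $\xi_{z_i}\ne\zeta_i$ implies $z_i\in G_n$. Together with (\ref{tail}), this gives
\begin{equation}\label{step3b}
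\int_\Z\xi_z\,q_n^a(dz)\le S+q_n^a(G_n)+\frac1n.
\end{equation}

\emph{Step 4: the supremum.} Adding (\ref{step2}) and (\ref{step3b}), and using (\ref{step1}), we have for all finite $n$
\[
\int_\Z\xi_z\,q_n(dz)\le\delta+S+2q_\infty(G)+|R_n|+e_n+\frac1n.
\]
Fix $N$, and use this bound for $N<n<\infty$. Each of the remaining $N+1$ integrals has expectation $\ell(B)\le\delta^2$. By the bounds on expectations in (\ref{step1})--(\ref{step3a}),
\[
\int_\I M_B^\ast\,d\ell\le(N+1)\delta^2+3\delta+\sigma_Q(\delta)+2^{-N}+\sup_{N<n<\infty}\Big(e_n+\frac1n\Big).
\]
The right-hand side does not depend on $B$. Let $\delta\downarrow0$, using thinness, and then let $N\to\infty$. $\hfill\Box$

\begin{theorem}\label{Tmain}
Let $q_n$, $n\in\NN$, be probability measures on a compact metric space, with $q_n\to q_\infty$ weakly.
\begin{itemize}
\item[(a)] The w- and ws-topologies agree on $\D$ for some model of type $\{q_n\}$ if and only if $\{q_n:n\in\NN\}$ is thin.
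\item[(b)] They agree on $\D$ for every model of type $\{q_n\}$ if and only if $q_n\to q_\infty$ setwise.
\end{itemize}
\end{theorem}

\par\noindent\textit{Proof.} (a) Suppose that such a model exists. Since $\Y\setminus\{x_0\}$ is not negligible, Theorem \ref{Tnec} gives a state $x$ at which $Q_x$ is thin and the representation in Definition \ref{Dtype}(iii) holds. Hence $\{q_n:n\in\NN\}$ is thin.

Conversely, suppose that this family is thin, and take $U$ from Lemma \ref{Lmax}. Let $\Y=\I\cup\{x_0\}$, with $x_0$ isolated. For $B\in{\cal B}(\I)$, $u\in\I$ and $n\in\NN$, define
\[
p(B|x_0,n):=\beta\ell(B),\qquad p(B|u,n):=\beta q_n(\{z:U(u,z)\in B\}),
\]
and send the remaining mass $1-\beta$ to $\Delta$. In words, the state is a sequence of numbers, and the next state is a random subsequence of it, whose law is selected by the action. Condition (W) holds by Lemma \ref{Lmax}(b).

For $t\ge1$, let $\omega_t(s)$ be the supremum of $\PP^\pi(X_t\in B)$ over all strategies $\pi$ and all $B\in{\cal B}(\I)$ with $\ell(B)\le s$. We show by induction that $\omega_t(s)\to0$ as $s\downarrow0$. Clearly $\omega_1(s)\le s$. For $t\ge1$ and $\varepsilon>0$, conditioning on the history and using Markov's inequality give
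\[
\PP^\pi(X_{t+1}\in B)\le\varepsilon+\PP^\pi\big(X_t\in\{u\in\I:M_B^\ast(u)>\varepsilon\}\big)\le\varepsilon+\omega_t\Big(\frac1\varepsilon\int_\I M^\ast_B\,d\ell\Big).
\]
Lemma \ref{Lmax}(c) completes the induction.

Since $\omega_t\le\beta^t$, we get $\sum_{t\ge1}\omega_t(s)\to0$ as $s\downarrow0$. All occupation measures have mass $1/(1-\beta)$, so their marginals are controlled by $\ell+\delta_{x_0}$. By Lemma \ref{Lbasic}(a), the two topologies agree on $\D$. Moreover, $\ell$-null subsets of $\I$ are negligible. So the model is of type $\{q_n\}$ by Lemma \ref{Lmax}(a), with $\iota_u=U(u,\cdot)$.

(b) If $q_n\to q_\infty$ setwise, then in every model of type $\{q_n\}$ the kernel is setwise continuous at almost every state, and Lemma \ref{Lbasic}(b) applies.

For the converse, consider the model of type $\{q_n\}$ with $\Y=\Z\cup\{x_0\}$ in which $p(B|x_0,n)=\beta q_\infty(B)$ and $p(B|z,n)=\beta q_n(B)$ for $z\in\Z$ and $B\in{\cal B}(\Z)$. The strategy that always takes action $n$ has occupation measure
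\[
\eta_n=\Big(\delta_{x_0}+\beta q_\infty+\frac{\beta^2}{1-\beta}\,q_n\Big)\otimes\delta_n.
\]
Then $\eta_n\to\eta_\infty$ weakly. If this convergence also holds in the ws-topology, then $q_n\to q_\infty$ setwise. $\hfill\Box$
\medskip

If $q_n$ is atomless for all finite $n$, then $\sigma_Q(\delta)\le\delta$. So Theorem \ref{Tmain}(a) provides a model for every weakly convergent sequence of atomless laws, including mutually singular ones.

For strategic measures there is no such freedom. A test function can then depend on two consecutive states, so it can use a different set of successors at each state.

\begin{proposition}\label{Pnowak}
Under Condition (W), the w- and ws$^\infty$-topologies agree on ${\cal P}$ if and only if $p$ is setwise continuous at almost every state.
\end{proposition}

\par\noindent\textit{Proof.} Sufficiency is in Lemma \ref{Lbasic}(b). For necessity, note that ${\cal P}$ is then ws$^\infty$-compact by (K2). Fix $\pi$, $t$ and $\mu$ as in the proof of Theorem \ref{Tnec}. For a Borel map $\varphi$, the measure
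\[
\nu_\varphi(dx\times dy):=\mu(dx)p(dy|x,\varphi(x))
\]
is the restriction to $\Y\times\X$ of the law of $(X_t,X_{t+1})$ under some strategy. These measures therefore form a relatively s-compact set. By (K3), it is controlled by a countable convex combination of its members, which has the form $\mu(dx)\kappa(dy|x)$ for a stochastic kernel $\kappa$.

Let ${\cal E}$ be a countable algebra generating ${\cal B}(\X)$, and put
\[
d_K(x):=\sup_{a\in\A,\,B\in{\cal E}}\big[p(B|x,a)-K\kappa(B|x)\big]\ge0.
\]
Use (K4) to choose nearly maximizing $\varphi(x)$ and $B(x)$, and apply (\ref{control}) to $\nu_\varphi$ and the Borel set $\{(x,y):y\in B(x)\}$. This gives $\int d_{K_\varepsilon}d\mu\le\varepsilon$. Thus $\inf_Kd_K(x)=0$ for $\mu$-almost all $x$.

At such an $x$, the measure $\kappa(\cdot|x)$ controls $\{p(\cdot|x,a):a\in\A\}$, by the monotone class theorem. Lemma \ref{Lbasic}(a), with a one-point action space, shows that the w- and s-topologies agree on this family. By Condition (W), $p$ is setwise continuous at $x$.

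Hence the set $N$ of states where setwise continuity fails has outer measure zero for the law of every $X_t$ under every strategy. For each $t$, these laws form an s-compact set, and so are controlled by a countable convex combination $\lambda_t$ of them. The set $N$ lies in a Borel subset of $\Y$ that is null for $\sum_t2^{-t}\lambda_t$, and is therefore negligible. $\hfill\Box$

\subsection{Examples}

\subsubsection{On the number of successors}

In \cite[Example 3.1]{ZZ}, each action at the initial state has a single successor of its own. The first example shows how many successors are needed for the two topologies to be able to agree.

\begin{example}\label{Elog}
Let $1\le k_1\le k_2\le\dots$ be integers, and let $\Z=[0,1]$. For finite $n$, let $q_n$ be the uniform distribution on a set $S_n\subset(\frac1{n+1},\frac1n)$ of $k_n$ points. Let $q_\infty=\delta_0$.
\end{example}

\begin{proposition}
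For the sequence in Example \ref{Elog}, the following assertions hold.
\begin{itemize}
\item[(a)] There is a model of type $\{q_n\}$ in which the w- and ws-topologies agree on $\D$ if and only if
\[
\liminf_{n\to\infty}\frac{k_n}{\ln n}>0.
\]
\item[(b)] In every model of type $\{q_n\}$, setwise continuity fails at almost every state other than $x_0$, and the w- and ws$^\infty$-topologies differ on ${\cal P}$.
\end{itemize}
\end{proposition}

\par\noindent\textit{Proof.} (a) Clearly $q_n\to q_\infty$ weakly. By Theorem \ref{Tmain}, we must decide when $Q=\{q_n:n\in\NN\}$ is thin.

Take $F=S_1\cup\dots\cup S_n$. The events $\{S_i\subseteq F_\delta\}$, $i\le n$, are independent, and each has probability at least $\delta^{k_n}$. Hence
\[
\sigma_Q(\delta)\ge1-\exp(-n\delta^{k_n}).
\]
If $Q$ is thin, choose $\delta$ with $\sigma_Q(\delta)\le\frac12$. Then $n\delta^{k_n}\le1$, that is, $k_n\ge\ln n/\ln(1/\delta)$ for all $n$.

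Conversely, suppose that the lower limit is positive. Then there is $\gamma>0$ with $k_n\ge\gamma\ln(n+1)$ for all $n$. For any finite $F$ and $\varepsilon\in(0,1)$, a union bound over the subsets of $S_n$ gives $\mathbb{P}(q_n(F_\delta)\ge\varepsilon)\le(2\delta^\varepsilon)^{k_n}$. So, when $2\delta^\varepsilon<1$,
\[
\sigma_Q(\delta)\le\varepsilon+\delta+\sum_{n\ge1}(n+1)^{\gamma\ln(2\delta^\varepsilon)},
\]
where the term $\delta$ accounts for $q_\infty$. The right-hand side tends to $\varepsilon$ as $\delta\downarrow0$. Thus $Q$ is thin.

(b) The singleton $\{\iota_x(0)\}$ has probability $0$ under every finite action and probability $\beta$ under the action $\infty$. The last assertion follows from Proposition \ref{Pnowak}. $\hfill\Box$
\medskip

Take $k_n=\lceil\log_2(n+1)\rceil$ in part (a). At almost every non-initial state of the resulting model, $Q_x$ contains $2^k-1$ laws with at most $k$ atoms and mutual distance $2\beta$. So the exponential order in Corollary \ref{Centropy} cannot be improved. All transition laws at these states are finitely supported. So Corollary \ref{Cnoise} fails if, in the definition of discrete noise, $k$ is allowed to depend on the action.

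\subsubsection{On the hypotheses of Theorems \ref{Tnec} and \ref{Tmain}}

The next example shows that uniform absorption cannot be replaced by absorption in the second assertion of Theorem \ref{Tnec}.

\begin{example}\label{Eabs}
Let $\A=\NN$, and let $\Y$ be the disjoint union of $\NN$ and the isolated points $x_0,y_1,y_2,\dots$, with $\NN$ open and closed in $\Y$. For all $a\in\A$ and finite $n$, put
\begin{align*}
p(\cdot|x_0,a)&=\delta_a, & p(\cdot|n,a)&=\tfrac1n\delta_{y_n}+\big(1-\tfrac1n\big)\delta_\Delta,\\
p(\cdot|\infty,a)&=\delta_\Delta, & p(\cdot|y_n,a)&=\big(1-\tfrac1n\big)\delta_{y_n}+\tfrac1n\delta_\Delta.
\end{align*}
\end{example}

\begin{proposition}
The model in Example \ref{Eabs} is absorbing and satisfies Condition (W). The w- and ws-topologies agree on $\D$, but $Q_{x_0}$ is not thin.
\end{proposition}

\par\noindent\textit{Proof.} Condition (W) is immediate, and $\sigma_{Q_{x_0}}\equiv1$. If the first action has law $\alpha$, then
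\[
\eta|_\Y=\delta_{x_0}+\alpha+\sum_{n<\infty}\alpha(\{n\})\delta_{y_n}.
\]
This has mass at most $3$, so the model is absorbing.

Let $\eta_k\to\eta$ weakly in $\D$, with first-action laws $\alpha_k$ and $\alpha$. Each set $\{y_n\}$ is open and closed, and so is their union. Hence $\alpha_k(\{n\})\to\alpha(\{n\})$ for every $n\in\NN$, including $n=\infty$. By Scheff\'e's lemma, $\eta_k|_\Y\to\eta|_\Y$ in total variation. These marginals are then controlled by $\eta|_\Y+\sum_k2^{-k}\eta_k|_\Y$, and Lemma \ref{Lbasic}(a) gives ws-convergence. As the w-topology is metrizable, the topologies agree. $\hfill\Box$
\medskip

The last example shows that Theorem \ref{Tmain}(a) does not extend from convergent sequences to all weakly compact families of laws.

\begin{example}\label{Elarge}
Let $\Z=[0,1]\times\NN$. Let $\A$ be the w-compact set of probability measures on $\Z$ whose first marginal is the Lebesgue measure $Leb$. In a model with this action space, call a state $x$ special if there is a Borel injection $\iota:\Z\to\Y$ such that $p(B|x,a)=\beta a(\iota^{-1}(B))$ for all $a\in\A$ and $B\in{\cal B}(\Y)$.
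\end{example}

\begin{proposition}
In Example \ref{Elarge}, $Q_x$ is thin at every special state. Nevertheless, if the model is absorbing and $\D$ is relatively ws-compact, then the special states form a negligible set.
\end{proposition}

\par\noindent\textit{Proof.} At a special state, all members of $Q_x$ are atomless, so $Q_x$ is thin.

For $B\in{\cal B}(\Y)$, let $J(B)$ be the set of $s\in[0,1]$ such that $\iota(s,n)\in B$ for some finite $n$. Let $n(s)$ be the least such $n$, with $n(s)=1$ outside $J(B)$. The image of $Leb$ under $s\mapsto(s,n(s))$ is an action, and so $M_B(x)\ge\beta Leb(J(B))$.

For each $s$, the points $\iota(s,1),\iota(s,2),\dots$ are distinct. Hence $\mathbb{P}(s\in J(B_{k,\delta}))\to1$ as $k\to\infty$, where $B_{k,\delta}$ is as in (\ref{hdef}). Thus $h_\delta(x)\ge\beta$ for all $\delta$, and $h(x)\geq\beta$. The proof of Theorem \ref{Tnec} showed that $\{h>0\}$ is negligible. $\hfill\Box$

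\section{Conclusion}\label{Sconc}

For uniformly absorbing models satisfying Condition (W), the w- and ws-topologies can agree on the occupation measures only if the transition laws are thin at almost every state. Along a convergent sequence of actions with constant survival probability, this restriction is exact, since every thin weakly convergent sequence is realized. Within the same class of models, setwise convergence is exactly the property of the sequence that guarantees the conclusion of \cite{ZZ}. Between these two conditions, the outcome depends on how the successors of different states are placed relative to one another, and cannot be read off from the individual states up to relabelling.

We have not classified the families of transition laws that can occur for a general compact action space. They must be thin by Theorem \ref{Tnec}, and Example \ref{Elarge} shows that a full description must also restrict their atomless parts.

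\end{document}
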